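\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand\theenumi{\roman{enumi}}
\renewcommand\labelenumi{(\theenumi)}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{Admissible Orders in the Lyusternik--Graves Theorem\\ for H\"older Metric Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
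\maketitle

\begin{abstract}
The paper studies the orders of H\"older metric regularity that a closed-graph mapping on a Banach space $X$ can retain, with uniform constants, under all small perturbations of H\"older smoothness $s$. The set of best orders is finite if $X$ has a bump function of smoothness $s$, and contains an interval otherwise. It is computed for every Banach space when the perturbations have Lipschitz derivatives, and for every $s>1$ when $X=\ell_p$, $1\le p<\infty$. For any $s>1$, all orders in $(0,1]$ occur if and only if $X$ is not superreflexive. The main examples are scalar inequalities built from almost extremal martingales.
\end{abstract}

\section{Introduction}

Let $X\ne\{0\}$ be a real Banach space, $Y$ a normed space, and $F:X\rightrightarrows Y$. Regularity properties of $F$ bound the distance to the solution set of the generalized equation
\[
F(x)\ni y
\]
in terms of the residual. For degenerate problems the bound involves a power of the residual; see \cite{BorZhuang88,FraQui12,Iof13}.

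\begin{definition}
Let $(\bx,\by)\in\gph F$ and $q\in(0,1]$. We call $F$ \emph{metrically regular of order $q$} at $(\bx,\by)$ if, for some $\tau>0$,
\[
\tau\, d(x,F^{-1}(y))\le d^q(y,F(x))
\]
for all $(x,y)$ near $(\bx,\by)$. The supremum of such $\tau$ is written ${\rm rg}^qF(\bx,\by)$.
\end{definition}

For $q=1$, the Lyusternik--Graves theorem says that this property survives every perturbation with a small Lipschitz constant \cite{DonRoc14}. Dontchev \cite{Don15} asked for a version with $q<1$. One was given by He and Ng \cite{HeNg18}, and Cuong \cite[Theorem~4.1]{Cuo23} sharpened it. In our setting his result reads as follows, where
${\rm lip}^qf(\bx):=\limsup_{x,x'\to\bx,\,x\ne x'}\|f(x)-f(x')\|^q/\|x-x'\|$.

\begin{theorem}\label{T1}
If $\gph F$ is closed near $(\bx,\by)\in\gph F$, $f:X\to Y$, $f(\bx)=0$, and $q\in(0,1]$, then
\[
{\rm rg}^q(F+f)(\bx,\by)\ge{\rm rg}^qF(\bx,\by)-{\rm lip}^qf(\bx),
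\]
with the convention $\infty-\infty=0$.
\end{theorem}

This estimate is proved in \cite{Cuo23} for complete metric spaces $X$. On a normed space with $q<1$, it covers only locally constant perturbations. Indeed, if $\|f(x)-f(x')\|\le C\|x-x'\|^{1/q}$ on a ball, then cutting $[x,x']$ into $n$ equal parts replaces $C$ by $Cn^{1-1/q}$. In particular, ${\rm lip}^qf(\bx)$ is $0$ or $+\infty$, and the sharpness question in \cite[Section~6]{Cuo23} has a negative answer there.

This paper examines how far Theorem~\ref{T1} can be improved when H\"older smoothness with an exponent above $1$ has its usual meaning. Write $s\ge1$ as $s=\nu+\alpha$ with an integer $\nu\ge0$ and $\alpha\in(0,1]$. For an open convex set $U\subset X$, let $H^s(U,Y)$ consist of the $\nu$ times Fr\'echet differentiable mappings $f:U\to Y$ with
\[
\|f\|_s:=\max\Big\{\max_{0\le j\le\nu}\sup_U\|D^jf\|,\ \sup_{x\ne x'}\frac{\|D^\nu f(x)-D^\nu f(x')\|}{\|x-x'\|^\alpha}\Big\}<\infty .
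\]
Thus $H^1$ is the Lipschitz class and $H^2$ is the class $C^{1,1}$. We put $H^s(U):=H^s(U,\R)$. An \emph{$H^s$ bump} is a nonzero element of $H^s(X)$ with bounded support.

\begin{definition}\label{D2}
The mapping $F$ is \emph{$s$-stably regular of order $q\in(0,1]$} at $(\bx,\by)\in\gph F$ if there are $\tau>0$ and $\de\in(0,1)$ such that
\begin{equation}\label{stab}
\tau\, d(x,(F+f)^{-1}(y))\le d^q(y,F(x)+f(x))
\end{equation}
for all $x\in B_\de(\bx)$, $y\in B_\de(\by)$, and $f\in H^s(B_1(\bx),Y)$ with $\|f\|_s<\de$. Here $F+f$ is empty outside $B_1(\bx)$. The supremum of such $q$ is denoted by $\ord_sF(\bx,\by)$; it is $0$ if there is no such $q$.

The set $\Sigma_s(X)$ of \emph{admissible orders} consists of the positive values of $\ord_sF(\bx,\by)$, taken over all normed spaces $Y$, all closed-graph mappings $F:X\rightrightarrows Y$, and all $(\bx,\by)\in\gph F$.
\end{definition}

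The constants in \eqref{stab} do not depend on $f$, as in the classical theorem. The set $\Sigma_s(X)$ limits every theorem with conclusion \eqref{stab}, whatever it assumes about the closed-graph mapping $F$. If $q\notin\Sigma_s(X)$, then each mapping covered by such a theorem satisfies \eqref{stab} with a larger exponent. We prove the following.

\begin{enumerate}
\item If $X$ has an $H^s$ bump, then $\Sigma_s(X)$ contains at most $1/s$ and the reciprocals of the positive integers below $s$. Otherwise $\Sigma_s(X)$ contains an interval $(0,q_0]$ (Theorem~\ref{TA}).
\item If $X$ has an equivalent $2$-uniformly smooth norm, then $\Sigma_2(X)=\{\frac12,1\}$. In every other Banach space, $\Sigma_2(X)=(0,1/p_X]\cup\{1\}$, where $p_X$ is the supremum of the power types of smoothness of equivalent norms (Theorem~\ref{TB}).
\item The set $\Sigma_s(\ell_p)$ is determined for all $s>1$ and $1\le p<\infty$ (Theorem~\ref{TC}). It depends on the parity of $p$. For instance, if $s\ge4$, then
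\[
\Sigma_s(\ell_3)=(0,\tfrac13]\cup\{\tfrac12,1\},\qquad \Sigma_s(\ell_4)=\{\tfrac14,\tfrac12,1\}.
\]
\end{enumerate}

The earlier results on nonconstant perturbations that we know of are sufficient conditions. For smooth mappings, second-order index conditions give openness \cite{AgrSac04} and square-root estimates that are uniform in a parameter \cite{LRR15}. Ngai, Tron and Th\'era \cite{NTT15} obtain stability of a weaker, directional property from a coderivative condition. Roubal \cite[Theorem~4.1]{Rou26} treats estimates at a fixed base point, for mappings with acyclic fibres and perturbations that are flat at that point. We are not aware of a previous description of the admissible orders in terms of the geometry of $X$. The tools borrowed from Banach space theory are credited where they are used.

Section~\ref{S2} collects these tools. Section~\ref{S3} shows that certain intervals contain no admissible order. Section~\ref{S4} constructs mappings with prescribed orders. The two are combined in Section~\ref{S5}, and Section~\ref{S6} lists what remains open.

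\section{Preliminaries}\label{S2}

We write $B_\de(x)$ for an open ball, $\B:=B_1(0)$, $\N:=\{0,1,\dots\}$, and $[a]_+:=\max\{a,0\}$. The distance to the empty set is $+\infty$. Polynomials are real-valued and continuous. The norm of a homogeneous polynomial is the supremum of its absolute value on $\B$.

The space $H^s(U)$ is complete, and it is closed under products and under composition with functions in $C^\infty(\R)$. For $1\le t\le s$ one has $\|f\|_t\le2\|f\|_s$. Taylor's formula gives, for $x,x+v\in U$,
\begin{equation}\label{taylor}
\Big\|f(x+v)-\sum_{j=0}^{\nu}\frac1{j!}D^jf(x)[v,\dots,v]\Big\|\le\|f\|_s\|v\|^s .
\end{equation}

For $p\in(1,2]$, the space $X$ is \emph{$p$-smoothable} if it has an equivalent norm $|\cdot|$ such that $|x+v|+|x-v|\le2+C|v|^p$ for some $C$, all $v$, and all $x$ with $|x|=1$. Let $p_X$ be the supremum of such $p$, with $p_X:=1$ if there is none.

The next lemma gathers classical facts. Part (i) is from \cite{FWZ83}, part (ii) from \cite{Pis75}, part (iii) from \cite{Xu91}, and parts (iv) and (v) from \cite{BonFra66,Pel57}. See also \cite[Chapters IV and V]{DGZ93} and \cite{HajJoh14}.

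\begin{lemma}\label{facts}
\begin{enumerate}
\item For $p\in(1,2]$, $X$ is $p$-smoothable if and only if it has an $H^p$ bump.
\item $X$ is superreflexive if and only if $p_X>1$. In this case it has an equivalent norm with modulus of convexity of some power type $r_0\in[2,\infty)$.
\item Let $|\cdot|$ have modulus of convexity of power type $r_0$, and let $r\ge r_0$. There is $c>0$ such that $|x+v|^r\ge|x|^r+\langle x^*,v\rangle+c|v|^r$ for all $x,v$ and all subgradients $x^*$ of $|\cdot|^r$ at $x$. For $\ell_p$ with $p\ge2$, one can take $r_0=p$.
\item For $1\le p<\infty$, $\ell_p$ has an $H^s$ bump if and only if $s\le p$ or $p$ is an even integer.
\item If $P$ is a homogeneous polynomial on $\ell_p$ of degree $j$, $1\le j<p$, then $P(e_n)\to0$, where $(e_n)$ is the unit vector basis.
\end{enumerate}
\end{lemma}

A \emph{gauge} is an even continuous function $N:X\to[0,\infty)$, bounded on bounded sets, such that $N(0)=0$, $N\ge1$ outside $\B$, and $\inf_{\|x\|\ge t}N(x)>0$ for all $t>0$.

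\begin{lemma}\label{gauge}
If $X$ has an $H^s$ bump, then $H^s(X)$ contains a gauge.
\end{lemma}

\begin{proof}
Take a bump $b$ with $b(0)=1$ that vanishes outside $\B$, and let $N_0(x):=(1-b(x)b(-x))^2$. Since $\|N_0(2^j\cdot)\|_s\le2^{js}\|N_0\|_s$, the series $\sum_{j\in\N}2^{-j(s+1)}N_0(2^j\cdot)$ converges in $H^s(X)$. Its sum is even, vanishes at $0$, and is at least $2^{-j(s+1)}$ when $\|x\|\ge2^{-j}$.
\end{proof}

We use the Borwein--Preiss variational principle \cite{BorPre87} in the form due to Li and Shi \cite{LiShi00}. The following statement is \cite[Theorem~2.5.2]{BorZhu05} for the gauge-type function $N((u-u')/\rho)$ and the weights $a2^{-i}$.

\begin{lemma}\label{BP}
Let $\Omega\subset X$ be closed, $\varphi:\Omega\to[0,+\infty]$ be lower semicontinuous, $N$ be a gauge, $\rho>0$, $x\in\Omega$, and $\varphi(x)<a<\infty$. There are $\hat x\in\Omega\cap B_\rho(x)$ and $x_i\in B_\rho(\hat x)$, $i\in\N$, such that $\varphi(\hat x)\le\varphi(x)$ and $\hat x$ minimizes
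\[
u\mapsto\varphi(u)+a\sum_{i\in\N}2^{-i}N\big((u-x_i)/\rho\big)
\]
over $\Omega$.
\end{lemma}

\section{Necessary conditions for admissibility}\label{S3}

In this section $\gph F$ is closed and, after a translation, $(\bx,\by)=(0,0)$. The first lemma shows that when stable regularity fails, a line section of a perturbed graph is touched by a small rescaled gauge.

\begin{lemma}\label{contact}
Let $s,\kappa\ge1$ and let $N$ be a gauge. Suppose $F$ is not $s$-stably regular of order $1/\kappa$ at $(0,0)$. For every $\eps\in(0,\frac14)$, there are $f\in H^s(\B,Y)$ with $\|f\|_s<\eps$, a point $(\hat x,\hat y)\in\gph(F+f)$ with $\|\hat x\|,\|\hat y\|<2\eps$, a unit vector $e\in Y$, numbers $t_0>0$ and $\rho\in(0,\eps]$, and points $x_i\in B_\rho(\hat x)$ such that the function
\[
\Theta(u):=\eps\rho^\kappa\sum_{i\in\N}2^{-i}N\big((u-x_i)/\rho\big)
\]
has the following property:
\begin{equation}\label{touch}
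\|u\|\le\tfrac12,\quad t\le t_0,\quad \hat y-te\in F(u)+f(u)\quad\Longrightarrow\quad t\le\Theta(u)-\Theta(\hat x).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau:=\eps^{1/\kappa}$ and $\de:=(\eps/2)^{\kappa+1}$. There are $f$, $x$, $y$ with $\|f\|_s,\|x\|,\|y\|<\de$ that violate \eqref{stab} for $q=1/\kappa$. Let $G:=F+f$. We may arrange that, for some $\rho\in(0,\eps]$,
\begin{equation}\label{fail}
d(x,G^{-1}(y))\ge\rho,\qquad d(y,G(x))<\eps\rho^\kappa .
\end{equation}
If $d(x,G^{-1}(y))\le\eps$, take this distance as $\rho$. Otherwise take $\rho:=\eps/2$ and replace $x$ by $0$. Then \eqref{fail} holds because $d(0,G^{-1}(y))>\eps-\de>\rho$ and $d(y,G(0))\le\|y-f(0)\|<2\de=\eps\rho^\kappa$.

Choose $z\in G(x)$ with $\|z-y\|<\eps\rho^\kappa$. By \eqref{fail}, $z\ne y$. Let $e:=(z-y)/\|z-y\|$ and
\[
\varphi(u):=\inf\{t\ge0\mid y+te\in G(u)\},\qquad\|u\|\le\tfrac12 .
\]
Since $\gph F$ is closed and $f$ is continuous, the infimum is attained when finite, and $\varphi$ is lower semicontinuous. Apply Lemma~\ref{BP} with $a:=\eps\rho^\kappa$. We get $\hat x\in B_\rho(x)$ minimizing $\varphi+\Theta$, with $t_0:=\varphi(\hat x)<\eps\rho^\kappa$. By \eqref{fail}, $\hat x\notin G^{-1}(y)$, so $t_0>0$.

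Put $\hat y:=y+t_0e\in G(\hat x)$. Then $\|\hat x\|,\|\hat y\|<2\eps$. If $u$ and $t$ satisfy the conditions in \eqref{touch}, then $\varphi(u)\le t_0-t$. Hence $t_0+\Theta(\hat x)\le t_0-t+\Theta(u)$.
\end{proof}

Let $k\ge1$ be an integer and $m>k$ a real number. A gauge $N$ has \emph{property $(P_{k,m})$} if there is $C>0$ such that, for every $z\in\B$,
\[
N(z+v)-N(z)\le P_z(v)+C\|v\|^m\qquad\text{for all } v\in\B,
\]
where $P_z$ is a polynomial of degree at most $k$ with $P_z(0)=0$ whose homogeneous parts have norm at most $C$.

\begin{theorem}\label{gaps}
Let $s\ge1$.
\begin{enumerate}
\item If some gauge on $X$ has property $(P_{k,m})$, then $\Sigma_s(X)\cap(1/m,1/k)=\emptyset$.
\item If $X$ has an $H^s$ bump, then $\Sigma_s(X)\cap(0,1/s)=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $1/m<\ord_sF(0,0)<1/k$. Then \eqref{stab} holds with some $q>1/m$, $\tau$ and $\de$, while Lemma~\ref{contact} applies with $\kappa=k$. In its notation, let $z_i:=(\hat x-x_i)/\rho\in\B$ and
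\[
g(u):=\eps\rho^k\sum_{i\in\N}2^{-i}P_{z_i}\big((u-\hat x)/\rho\big).
\]
This is a polynomial in $u-\hat x$. Its part of degree $j\le k$ has norm at most $2C\eps\rho^{k-j}\le2C\eps$. Therefore $\|g\|_s\le C'\eps$ on $\B$, where $C'$ depends only on $C$, $k$ and $s$. With $C_1:=2C\eps\rho^{k-m}$,
\begin{equation}\label{major}
g(\hat x)=0,\qquad\Theta(u)-\Theta(\hat x)\le g(u)+C_1\|u-\hat x\|^m\quad\text{for } u\in B_\rho(\hat x).
\end{equation}

Fix $\eps$ with $(C'+2)\eps<\de$ and let $\tilde f:=f+g(\cdot)e$. Then $\|\tilde f\|_s<\de$ and $\hat y\in F(\hat x)+\tilde f(\hat x)$. By \eqref{stab}, for each small $t>0$ there is $u_t$ with
\[
\hat y-te\in F(u_t)+\tilde f(u_t),\qquad\|u_t-\hat x\|\le2t^q/\tau .
\]
Thus $\hat y-(t+g(u_t))e\in F(u_t)+f(u_t)$, and $t+g(u_t)\to0$ as $t\downarrow0$. For small $t$, \eqref{touch} and \eqref{major} yield
\[
t\le C_1\|u_t-\hat x\|^m\le C_1(2/\tau)^mt^{qm}.
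\]
This is impossible because $qm>1$.

(ii) Suppose $0<\ord_sF(0,0)<1/s$, so that \eqref{stab} holds with some $q>0$. Apply Lemma~\ref{contact} with $\kappa=s$ and a gauge $N\in H^s(X)$, and take $g:=\Theta-\Theta(\hat x)$. Since $\rho\le1$, we have $\|\rho^sN(\cdot/\rho)\|_s\le\|N\|_s$, and so $\|g\|_s\le4\eps\|N\|_s$. Now \eqref{major} holds with $C_1=0$, and the preceding paragraph gives the contradiction $t\le0$.
\end{proof}

\begin{corollary}\label{cgaps}
If $X$ has an $H^t$ bump and $k$ is an integer with $1\le k<t$, then, for every $s\ge1$,
\[
\Sigma_s(X)\cap\big(1/\min\{k+1,t\},\,1/k\big)=\emptyset .
\]
In particular, $\Sigma_s(X)\cap(1/p_X,1)=\emptyset$.
\end{corollary}

\begin{proof}
Let $m:=\min\{k+1,t\}$. By Lemma~\ref{gauge}, $H^m(X)$ contains a gauge, and it has property $(P_{k,m})$ by \eqref{taylor}. The last assertion is void if $p_X=1$. Otherwise use Lemma~\ref{facts}(i), take $k=1$, and let $t\uparrow p_X$.
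\end{proof}

\begin{remark}
Perturbations with one-dimensional range are the standard means of destroying linear regularity in radius theorems \cite{DLR03,GfrKru23}. Here the graph is cut by a line before the variational principle is applied. For this reason no assumption on $Y$ is needed.
\end{remark}

\section{Mappings with a prescribed order}\label{S4}

For a continuous function $\Psi:X\to\R$ with $\Psi(0)=0$, let
\[
F_\Psi(x):=(-\infty,\Psi(x)].
\]
This mapping has closed graph and describes the inequality $\Psi(x)\ge y$. Given $s,r\ge1$, we say that $\Psi$ has \emph{property $(G_r)$} if there is $c>0$ such that
\begin{equation}\label{growth}
\sup_{B_h(x)}(\Psi+g)\ge(\Psi+g)(x)+ch^r
\end{equation}
for all $x\in B_{1/2}(0)$, $h\in(0,\frac12]$, and $g\in H^s(B_h(x))$ with $\|g\|_s\le c$.

\begin{lemma}\label{crit}
\begin{enumerate}
\item If $\Psi$ has property $(G_r)$, then $F_\Psi$ is $s$-stably regular of order $1/r$ at $(0,0)$.
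\item If $\Psi(x)\le C\|x\|^r$ on $\B$ for some $C>0$, then $\ord_sF_\Psi(0,0)\le1/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The residual $a:=d(y,F_\Psi(x)+g(x))=[y-\Psi(x)-g(x)]_+$ is less than $c2^{-r}$ when $\|x\|$, $|y|$ and $\|g\|_s$ are small. If $(a/c)^{1/r}<h\le\frac12$, then \eqref{growth} gives $u\in B_h(x)$ with $(\Psi+g)(u)\ge y$. Hence $d(x,(F_\Psi+g)^{-1}(y))\le(a/c)^{1/r}$.

(ii) For small $y>0$ we have $d(y,F_\Psi(0))=y$ and $d(0,F_\Psi^{-1}(y))\ge(y/C)^{1/r}$.
\end{proof}

A nonzero continuous linear functional has property $(G_1)$, so $1\in\Sigma_s(X)$ always. Three further examples are explicit.

\begin{proposition}\label{simple}
\begin{enumerate}
\item If $s\ge2$, then $\frac12\in\Sigma_s(X)$.
\item If $1<p\le s$, then $1/p\in\Sigma_s(\ell_p)$.
\item If $X$ has no $H^s$ bump and has an equivalent norm $|\cdot|$ with modulus of convexity of power type $r_0$, then $(0,1/r_0]\subset\Sigma_s(X)$.
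\end{enumerate}
\end{proposition}

\begin{proof}
In each case the bound in Lemma~\ref{crit}(ii) is evident, and we check $(G_r)$. Put $t:=h/2$.

(i) Let $\Psi(x):=\langle x^*,x\rangle^2$, where $x^*\in X^*$ and $v\in X$ satisfy $\langle x^*,v\rangle=\|v\|=1$. By \eqref{taylor}, the mean of $\Psi+g$ at the two points $x\pm tv$ is at least $(\Psi+g)(x)+(1-\|g\|_2)t^2$. This gives $(G_2)$.

(ii) Let $\Psi(x):=\|x\|^p$. Then $\Psi(x+te_n)\to\Psi(x)+t^p$. The Taylor polynomial in \eqref{taylor} for the class $H^p$ has degree less than $p$. By Lemma~\ref{facts}(v), $\liminf_n g(x+te_n)\ge g(x)-\|g\|_pt^p$. This gives $(G_p)$.

(iii) Let $A:=B_h(x)\setminus B_t(x)$. Every $g_1\in H^s(B_h(x))$ satisfies
\begin{equation}\label{maxp}
\sup_Ag_1\ge g_1(x).
\end{equation}
Otherwise, choose $\theta\in C^\infty(\R)$ that vanishes on $(-\infty,\sup_Ag_1]$ and has $\theta(g_1(x))=1$. The extension of $\theta\circ g_1$ by zero would be an $H^s$ bump.

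Now let $r\ge r_0$, $\Psi:=|\cdot|^r$, and $g_1:=g+\langle x^*,\cdot-x\rangle$, where $x^*$ is a subgradient of $\Psi$ at $x$. By Lemma~\ref{facts}(iii), $\Psi+g\ge\Psi(x)+g_1+c't^r$ on $A$, with $c'>0$ independent of $x$, $h$ and $g$. Together with \eqref{maxp}, this gives $(G_r)$.
\end{proof}

\begin{remark}
Inequality \eqref{maxp} is the known ``harmonic behaviour'' of smooth functions on spaces without smooth bumps \cite{BonFra66,DGZ93}. Part (iii) produces no order above $\frac12$, and none at all outside superreflexive spaces. The next construction removes both limitations.
\end{remark}

Let $p\in(1,2]$ and $L>0$. A real function $g$ on a convex set $U$ is \emph{$(L,p)$-semiconvex} if
\[
g(u+v)+g(u-v)-2g(u)\ge-2L\|v\|^p\qquad\text{whenever } u\pm v\in U .
\]
Adding a convex function preserves this property. By \eqref{taylor}, it holds if $\|g\|_p\le L$.

\begin{lemma}\label{mart}
Let $p\in(1,2]$ and suppose $X$ has no $H^p$ bump. For all $L>0$ and $\eta\in(0,1)$, there is a convex $1$-Lipschitz function $\psi:X\to[0,\infty)$ with $\psi(0)=0$ such that
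\[
\sup_{B_h(x)}(\psi+g)\ge(\psi+g)(x)+\frac{h^p}{800}
\]
whenever $\|x\|\le1$, $\eta\le h\le1$, and $g$ is $(L,p)$-semiconvex on $B_h(x)$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent uniform random signs. By a martingale of length $n$ we mean a sequence $M_i=\sum_{j=1}^i\xi_jv_j$, $0\le i\le n$, where $v_j$ is an $X$-valued function of $\xi_1,\dots,\xi_{j-1}$. A martingale can be lengthened by adding zero steps. Put
\[
V(M):=\sum_{j=1}^n\E\|v_j\|^p .
\]
Let $K_n$ be the least constant such that $\E\|M_n\|\le K_nV(M)^{1/p}$ for all $M$ of length $n$. The sequence $(K_n)$ is nondecreasing, and $1\le K_n\le n^{1-1/p}$.

\emph{Step 1: $K_n\to\infty$.} Suppose $K_n\le K$ for all $n$. Let $w(x)$ be the supremum of $\E\|x+M_n\|-V(M)$ over all $n$ and all $M$ of length $n$. Then
\[
\|x\|\le w(x)\le\|x\|+\sup_{t\ge0}(Kt-t^p)<\infty,
\]
and $w$ is convex and $1$-Lipschitz. Take a first step $\pm v$ and continue with almost optimal martingales for $x+v$ and $x-v$. This shows that
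\[
w(x+v)+w(x-v)-2w(x)\le2\|v\|^p .
\]
Hence $0\le w(x+v)-w(x)-\langle x^*,v\rangle\le2\|v\|^p$ for any subgradient $x^*$ at $x$, so $w$ is Fr\'echet differentiable. By convexity, for $\|v\|=\|x'-x\|$,
\[
\langle Dw(x')-Dw(x),v\rangle\le w(x'+v)-w(x)-\langle Dw(x),x'+v-x\rangle\le2^{p+1}\|v\|^p .
\]
Thus $Dw$ is $(p-1)$-H\"older. If $\theta\in C^\infty(\R)$ has compact support and $\theta(w(0))=1$, then $\theta\circ w$ is an $H^p$ bump, a contradiction.

\emph{Step 2: definition of $\psi$.} Fix $n$ so large that $\Lambda:=(K_n/5)^p$ satisfies
\[
\Lambda\ge2L,\qquad\Lambda(\eta/2)^{p-1}\ge1 .
\]
Define
\begin{equation}\label{bell}
W(x):=\sup\big\{\E\|x+M_n\|-\Lambda V(M)\ \big|\ M\text{ has length }n\big\}.
\end{equation}
This function is finite, convex, even and $1$-Lipschitz. Scale almost extremal martingales for $K_n$ so that $V(M)^{1/p}=5/K_n$. Then $\Lambda V(M)=1$, and $\E\|M_n\|$ is arbitrarily close to $5$. Since $W$ is convex and even, we obtain
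\begin{equation}\label{four}
W\ge W(0)\ge4 .
\end{equation}
Let $\psi:=W-W(0)$.

\emph{Step 3: the estimate.} Take $x$, $h$, $g$ as in the statement and $\eps>0$. Choose $M$ attaining the supremum in \eqref{bell} up to $\eps$. We may assume that $\|v_j\|\le\eta/2$ for all $j$. Indeed, a larger step satisfies $\|v_j\|\le\Lambda\|v_j\|^p$, so replacing all such steps by $0$ does not decrease the expression in \eqref{bell}.

Let $A$ be the event that $\|M_i\|\ge h/2$ for some $i\le n$. Let $\sigma$ be the first such $i$ on $A$, and $\sigma:=n$ off $A$. The stopped martingale, with steps $v_j\mathbf 1_{\{j\le\sigma\}}$, has length $n$ and stays in $B_h(0)$. Put $V':=\E\sum_{j\le\sigma}\|v_j\|^p$.

Given $\sigma$ and $\xi_1,\dots,\xi_\sigma$, the remaining steps form a martingale of length at most $n$. So the conditional expectation of
\[
\|x+M_n\|-\Lambda\sum_{j>\sigma}\|v_j\|^p
\]
is at most $W(x+M_\sigma)$. Off $A$, it equals $\|x+M_n\|\le2$, which is at most $W(x+M_\sigma)-2$ by \eqref{four}. Consequently,
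\[
W(x)-\eps\le\E W(x+M_\sigma)-2(1-\PP(A))-\Lambda V' .
\]
Semiconvexity, applied to each step of the stopped martingale, gives $\E g(x+M_\sigma)\ge g(x)-LV'$. Since $L\le\Lambda/2$,
\begin{equation}\label{gain}
\sup_{B_h(x)}(\psi+g)-(\psi+g)(x)\ge2(1-\PP(A))+\tfrac12\Lambda V'-\eps .
\end{equation}

If $\PP(A)<\frac12$, the right-hand side exceeds $1-\eps$. If $\PP(A)\ge\frac12$, the definition of $K_n$ gives $h/4\le\E\|M_\sigma\|\le K_n(V')^{1/p}$. Then $\Lambda V'\ge(h/20)^p\ge h^p/400$. In both cases the right-hand side of \eqref{gain} is at least $h^p/800-\eps$. Let $\eps\downarrow0$.
\end{proof}

\begin{remark}
Step 1 follows Pisier \cite{Pis75}, who used such suprema to renorm spaces whose martingale type constants are bounded. Steps 2 and 3 treat the opposite case. Fixing the length makes $W$ finite, and the large constant $K_n$ cancels in the final estimate. The resulting gain is independent of $L$ and $\eta$, which permits the summation below.
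\end{remark}

\begin{theorem}\label{example}
Let $p\in(1,2]$ and $r>p$, and suppose $X$ has no $H^p$ bump. There are a convex Lipschitz function $\Psi:X\to\R$ and $C>0$ such that $0\le\Psi\le C\|\cdot\|^r$ and
\begin{equation}\label{strong}
\sup_{B_h(x)}(\Psi+g)\ge(\Psi+g)(x)+\frac{h^r}{1600}
\end{equation}
for all $x\in B_{1/2}(0)$, $h\in(0,\frac12]$, and $(1,p)$-semiconvex $g$ on $B_h(x)$. In particular, $\ord_sF_\Psi(0,0)=1/r$ for every $s\ge p$.
\end{theorem}

\begin{proof}
For $i,j\in\N$, let $a_{ij}:=2^{-i(r-p)}2^{-jr}$. Let $\psi_{ij}$ be given by Lemma~\ref{mart} with $L=1/a_{ij}$ and $\eta=2^{-i-1}$. Put $b:=1/6400$ and
\[
\chi_{ij}(z):=\big[\psi_{ij}(z)+\|z\|-b\big]_+,\qquad\Psi(x):=\sum_{i,j\in\N}a_{ij}\chi_{ij}(2^jx).
\]
Each $\chi_{ij}$ is convex, nonnegative and $2$-Lipschitz, and vanishes for $\|z\|\le b/2$. Since $\sum_{i,j}2^ja_{ij}<\infty$, the function $\Psi$ is convex and Lipschitz. Moreover,
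\[
\Psi(x)\le2\|x\|\sum_{i\in\N}2^{-i(r-p)}\sum_{j:\ 2^{-j}<2\|x\|/b}2^{-j(r-1)}\le C\|x\|^r .
\]

Given $x$, $h$ and $g$, choose $j\in\N$ so that $z:=2^jx$ and $t:=2^jh$ satisfy $\frac12<\max\{\|z\|,t\}\le1$. Then choose $i\in\N$ with $2^{-i-1}<t\le2^{-i}$. The function $R:=\Psi-a_{ij}\chi_{ij}(2^j\cdot)$ is convex. Therefore
\[
\tilde g(u):=\|u\|-b+a_{ij}^{-1}(R+g)(2^{-j}u)
\]
is $(1/a_{ij},p)$-semiconvex on $B_t(z)$. On this ball,
\[
a_{ij}^{-1}(\Psi+g)(2^{-j}u)=(\psi_{ij}+\tilde g)(u)+\big[b-\psi_{ij}(u)-\|u\|\big]_+ .
\]
The last term is nonnegative. At $u=z$ it vanishes if $\|z\|>\frac12$. Otherwise $t>\frac12$, and it is at most $b\le t^p/1600$. Lemma~\ref{mart}, applied at $z$ with radius $t$, now yields
\[
\sup_{B_h(x)}(\Psi+g)-(\Psi+g)(x)\ge\frac{a_{ij}t^p}{1600}\ge\frac{2^{-jr}t^r}{1600}=\frac{h^r}{1600}.
\]

If $s\ge p$ and $\|g\|_s\le\frac12$, then $\|g\|_p\le1$, so $g$ is $(1,p)$-semiconvex. Thus $\Psi$ has property $(G_r)$, and Lemma~\ref{crit} gives the last assertion.
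\end{proof}

\section{The set of admissible orders}\label{S5}

\begin{theorem}\label{TA}
Let $X\ne\{0\}$ be a Banach space and $s\ge1$.
\begin{enumerate}
\item If $X$ has an $H^s$ bump, then $\Sigma_s(X)\subset\{1/k\mid k\in\N,\ 1\le k<s\}\cup\{1/s\}$.
\item If $X$ has no $H^s$ bump, then $(0,q_0]\subset\Sigma_s(X)$ for some $q_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{gaps}(ii) and Corollary~\ref{cgaps} with $t=s$.

In (ii) we have $s>1$, since every Banach space has a Lipschitz bump. Let $p:=\min\{s,2\}$. If $X$ has no $H^p$ bump, Theorem~\ref{example} gives $(0,1/p)\subset\Sigma_s(X)$. Otherwise $X$ has an equivalent norm with modulus of convexity of power type, by Lemma~\ref{facts}(i) and (ii). Then Proposition~\ref{simple}(iii) applies.
\end{proof}

\begin{theorem}\label{TB}
Let $X\ne\{0\}$ be a Banach space and $s>1$.
\begin{enumerate}
\item If $X$ is not $\min\{s,2\}$-smoothable, then $\Sigma_s(X)=(0,1/p_X]\cup\{1\}$.
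\item If $X$ is $2$-smoothable, then $\Sigma_2(X)=\{\frac12,1\}$.
\item If $s<p_X$, then $\Sigma_s(X)=\{1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The inclusion $\subset$ is in Corollary~\ref{cgaps}. Put $s':=\min\{s,2\}$ and note that $p_X\le s'$. For each $r>p_X$, there is $p\in(1,s']$ with $p<r$ such that $X$ has no $H^p$ bump. Indeed, by Lemma~\ref{facts}(i) one can take $p=s'$ if $p_X=s'$, and any $p\in(p_X,\min\{r,s'\})$ otherwise. Theorem~\ref{example} gives $1/r\in\Sigma_s(X)$.

For the endpoint, take $r_n\downarrow p_X$ with $r_n>p_X$, and the corresponding $p_n$, $\Psi_n$ and $C_n$. Choose $\lambda_n>0$ so that $\sum_n\lambda_nC_n<\infty$ and the Lipschitz constants of $\lambda_n\Psi_n$ are summable. Let $\Psi:=\sum_n\lambda_n\Psi_n$. On $\B$ we have $\Psi(x)\le(\sum_n\lambda_nC_n)\|x\|^{p_X}$.

If $\|g\|_s\le\lambda_n/2$, then $\lambda_n^{-1}(\Psi-\lambda_n\Psi_n+g)$ is $(1,p_n)$-semiconvex. By \eqref{strong} for $\Psi_n$, the function $\Psi$ has property $(G_{r_n})$ for every $n$. Lemma~\ref{crit} gives $\ord_sF_\Psi(0,0)=1/p_X$.

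(ii) Combine Lemma~\ref{facts}(i), Theorem~\ref{TA}(i) and Proposition~\ref{simple}(i).

(iii) Here $X$ has an $H^s$ bump, so $\Sigma_s(X)\subset[1/s,1]\subset(1/p_X,1]$. Apply Corollary~\ref{cgaps}.
\end{proof}

\begin{corollary}
Let $s>1$. Then $\Sigma_s(X)=(0,1]$ if and only if $X$ is not superreflexive.
\end{corollary}

\begin{proof}
If $p_X=1$, use Theorem~\ref{TB}(i). If $p_X>1$, use Corollary~\ref{cgaps}. The claim now follows from Lemma~\ref{facts}(ii).
\end{proof}

\begin{theorem}\label{TC}
Let $1\le p<\infty$ and $s>1$. Put $E_s:=\{1\}$ if $s<2$, and $E_s:=\{\frac12,1\}$ if $s\ge2$. Then
\[
\Sigma_s(\ell_p)=
\begin{cases}
E_s&\text{if } s<p,\\
E_s\cup\{1/p\}&\text{if } s=p,\text{ or if } s>p\text{ and } p\text{ is an even integer},\\
E_s\cup(0,1/p]&\text{if } s>p\text{ and } p\text{ is not an even integer}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{facts}(i) and (iv), $p_{\ell_p}=\min\{p,2\}$.

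We first show that the listed orders occur. We know that $1$ does. Proposition~\ref{simple}(i) and (ii) give $\frac12$ when $s\ge2$, and $1/p$ when $s\ge p>1$. In the third case $\ell_p$ has no $H^s$ bump. The interval $(0,1/p]$ then comes from Theorem~\ref{TB}(i) if $p<2$, and from Proposition~\ref{simple}(iii) if $p>2$.

All other orders are excluded by the following four statements.
\begin{enumerate}
\item There is no admissible order in $(1/\min\{p,2\},1)$, by Corollary~\ref{cgaps}.
\item If $p>2$, there is none in $(1/p,\frac12)$. Indeed, Taylor's formula on the line gives a constant $C$ such that
\[
|a+b|^p\le|a|^p+p|a|^{p-2}ab+C|a|^{p-2}b^2+C|b|^p\qquad(a,b\in\R).
\]
Sum this over the coordinates of $z,v\in\B$. By H\"older's inequality, $\sum_n|z_n|^{p-1}|v_n|\le\|v\|$ and $\sum_n|z_n|^{p-2}v_n^2\le\|v\|^2$. So the gauge $\|\cdot\|^p$ has property $(P_{2,p})$, and Theorem~\ref{gaps}(i) applies.
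\item If $s\le p$, there is none in $(0,1/s)$, by Lemma~\ref{facts}(iv) and Theorem~\ref{gaps}(ii).
\item If $p$ is an even integer, there is none in $(0,1/p)$. In this case $\|\cdot\|^p$ is a polynomial of degree $p$, so it has property $(P_{p,m})$ for every $m>p$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{single}
Every $1/r\in\Sigma_s(\ell_p)$ is also attained by a single-valued real function. The constructions above provide $\Psi$ with property $(G_r)$ and $|\Psi|\le C\|\cdot\|^r$. Identify $\ell_p$ with $\ell_p\oplus_p\ell_p$ and put $\Phi(x',x''):=\Psi(x')-\Psi(x'')$. Property $(G_r)$ allows one to raise $\Phi+g$ by moving $x'$, and to lower it by moving $x''$. With the intermediate value theorem, the proof of Lemma~\ref{crit} gives $\ord_s\Phi(0,0)=1/r$.
\end{remark}

\begin{remark}
The gaps depend on the uniformity in Definition~\ref{D2}. Let $F(x):=|x|^{r-1}x$ on $\R$ with $1<r<2$, and let $f(0)=0$ and $\|f\|_2\le\frac12$. Either $(F+f)'(0)\ne0$, or $(F+f)'(x)\ge\frac12|x|^{r-1}$ on $(-1,1)$. So each such $F+f$ is metrically regular of order $1/r$ at $(0,0)$, and $F$ has no better order. By Theorem~\ref{TB}(ii), the constants cannot be chosen independently of $f$.
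\end{remark}

\section{Conclusions}\label{S6}

The orders for which a uniform Lyusternik--Graves theorem with $H^s$ perturbations can be sharp are governed by the smoothness of the domain space. They have been determined for all Banach spaces when $s=2$, and for all $s>1$ in $\ell_p$. The following questions are not settled here.
\begin{enumerate}
\item Let $1<s=p_X<2$ and let $X$ be $s$-smoothable. Then $\Sigma_s(X)$ is $\{1\}$ or $\{1/s,1\}$, and the latter holds for $X=\ell_s$. Which property of $X$ decides between them?
\item Let $s>2$ and let $X$ be $2$-smoothable without an $H^s$ bump. What is the supremum of the possible $q_0$ in Theorem~\ref{TA}(ii)?
\item Can $1/k$ belong to $\Sigma_s(X)$ for an odd integer $k$ with $3\le k<s$, when $X$ has an $H^s$ bump?
\item Does Remark~\ref{single} extend to every Banach space?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AgrSac04} Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin (2004)
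\bibitem{BonFra66} Bonic, R., Frampton, J.: Smooth functions on Banach manifolds. J. Math. Mech. 15, 877--898 (1966)
\bibitem{BorPre87} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517--527 (1987)
\bibitem{BorZhu05} Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
\bibitem{BorZhuang88} Borwein, J.M., Zhuang, D.M.: Verifiable necessary and sufficient conditions for openness and regularity of set-valued and single-valued maps. J. Math. Anal. Appl. 134, 441--459 (1988)
\bibitem{Cuo23} Cuong, N.D.: Lyusternik--Graves theorem for H\"older metric regularity. arXiv:2311.16731 (2023)
\bibitem{DGZ93} Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
\bibitem{Don15} Dontchev, A.L.: A proof of the Lyusternik--Graves theorem. Optimization 64, 41--48 (2015)
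\bibitem{DLR03} Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. 355, 493--517 (2003)
\bibitem{DonRoc14} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
\bibitem{FWZ83} Fabian, M., Whitfield, J.H.M., Zizler, V.: Norms with locally Lipschitzian derivatives. Israel J. Math. 44, 263--276 (1983)
\bibitem{FraQui12} Frankowska, H., Quincampoix, M.: H\"older metric regularity of set-valued maps. Math. Program. 132, 333--354 (2012)
\bibitem{GfrKru23} Gfrerer, H., Kruger, A.Y.: The radius of metric regularity revisited. arXiv:2210.13790 (2022)
\bibitem{HajJoh14} H\'ajek, P., Johanis, M.: Smooth Analysis in Banach Spaces. De Gruyter, Berlin (2014)
\bibitem{HeNg18} He, Y., Ng, K.F.: Stability of $p$-order metric regularity. Vietnam J. Math. 46, 285--291 (2018)
\bibitem{Iof13} Ioffe, A.D.: Nonlinear regularity models. Math. Program. 139, 223--242 (2013)
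\bibitem{LRR15} Lazrag, A., Rifford, L., Ruggiero, R.: Franks' lemma for $C^2$-Ma\~n\'e perturbations of Riemannian metrics and applications to persistence. arXiv:1502.01145 (2015)
\bibitem{LiShi00} Li, Y., Shi, S.: A generalization of Ekeland's $\eps$-variational principle and its Borwein--Preiss smooth variant. J. Math. Anal. Appl. 246, 308--319 (2000)
\bibitem{NTT15} Ngai, H.V., Tron, N.H., Th\'era, M.: Directional H\"older metric regularity. arXiv:1508.01930 (2015)
\bibitem{Pel57} Pe{\l}czy\'nski, A.: A property of multilinear operations. Studia Math. 16, 173--182 (1957)
\bibitem{Pis75} Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20, 326--350 (1975)
\bibitem{Rou26} Roubal, T.: Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114 (2026)
\bibitem{Xu91} Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127--1138 (1991)
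\end{thebibliography}
\end{document}
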